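# THE WORST-CASE NUMBER OF CUTTING PLANES FOR OPTIMUM MATCHINGS OF ALL CARDINALITIES

Claude

*Autonomous unpublished manuscript*

**Abstract :**

The cutting-plane algorithm of MINOUX finds optimum matchings of cardinality 1, 2, 3, … in turn, using a quadratic number of cuts. We determine how many cuts this task requires, whatever the way of choosing them.

In a graph with matching number $\nu$, some $\nu(\nu-1)/2$ odd-set cuts always give the continuous matching problem the correct value at every cardinality $0,\frac12,1,\dots,\nu$. On a planar graph of maximum degree at most 5, no smaller number does. For suitable integer weights of polynomial length, the same lower bound holds for Chvátal-Gomory cuts of arbitrary rank. If only integer cardinalities are required, the worst-case number is $\nu^2/4+O(\nu)$.

We also allow a small relative error $\varepsilon$ at each integer cardinality up to that of a maximum weight matching. The worst-case number of cuts, of either kind, is then of order $\nu\min(\nu,\varepsilon^{-1/2})$, and integer weights at most $2\nu^2$ suffice for this lower bound.

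## 1. - INTRODUCTION AND PROBLEM STATEMENT

Let $G=[X,U]$ be a simple graph with $N$ vertices, $M$ edges, vertex-edge incidence matrix $A$ and positive edge weights $w$. Let $\nu$ be the largest cardinality of a matching. The *continuous matching problem of cardinality $p$* is

$$(CMP[p])\qquad \text{Maximize } w\cdot x\quad\text{subject to}\quad Ax\le \mathbf 1,\quad \mathbf 1\cdot x=p,\quad x\ge 0 .$$

For an odd set $S\subset X$ with $|S|\ge3$, let $F_S$ be the characteristic vector of the edges with both ends in $S$. Every matching satisfies the *EDMONDS cut*

$$F_S\cdot x\le (|S|-1)/2 .$$

MINOUX (1982) follows the solution of $(CMP[p])$ as $p$ increases by steps of $\frac12$. He adds an EDMONDS cut whenever an odd cycle appears, and removes it when its dual variable returns to zero. At most $N^2/2$ cuts are generated, and an optimum matching is obtained for each cardinality on the way. The primal-dual algorithm with uniform dual changes produces the same family of matchings (see KAIBEL and WALTER 2017).

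Later work on cutting planes for matchings concerns a single optimum. CHANDRASEKARAN, VÉGH and VEMPALA (2016) reach a minimum cost perfect matching in $O(N\log N)$ iterations. For a single cardinality, fewer than $\nu$ cuts always suffice, by the laminarity of optimal dual solutions. At the other extreme, a linear program that is exact for all weights must have exponential size, even with extra variables (ROTHVOSS 2017).

The problem treated by MINOUX lies in between: one weight vector, all cardinalities. Since each augmentation saturates only two new vertices, one might expect most cuts to be reusable, and the quadratic bound to be an artefact of the method. We know of no earlier superlinear lower bound. Bounds on the Chvátal rank cannot give one, because the matching polytope has rank at most 1 (CHVÁTAL 1973). We therefore ask:

- **Question 1 :** how many EDMONDS cuts are needed, in the worst case, for all cardinalities together?
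- **Question 2 :** can GOMORY cuts of higher rank reduce this number?
- **Question 3 :** how much is saved by accepting a small relative error?

Section 2 gives the definitions and the upper bounds, which follow from classical duality. Section 3 describes a family of planar graphs on which one inequality cannot be useful at two distant cardinalities.

Section 4 answers Questions 1 and 2. If half-integer cardinalities are included, as in MINOUX's algorithm, the worst-case number is exactly $\nu(\nu-1)/2$. For integer cardinalities alone it lies between $\lfloor(\nu-1)^2/4\rfloor$ and $\lfloor\nu^2/4\rfloor$. GOMORY cuts do not lower these bounds when the weights may have polynomially many digits.

Section 5 shows that quadratically many GOMORY cuts are needed even with weights at most $2\nu^2$, and it answers Question 3. Section 6 works out an example.

The lower bounds concern the whole family of cardinalities. They do not apply to an algorithm that seeks only one optimum matching.

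Several ideas are borrowed:

- Points whose midpoints lie in the integer hull form the *hiding sets* of KAIBEL and WELTGE (2015).
- Following points that survive successive cuts goes back to CHVÁTAL, COOK and HARTMANN (1989).
- ROTHVOSS and SANITÀ (2017) obtain lower bounds from objectives that short integer vectors approximate badly.
- The rate $\varepsilon^{-1/2}$ is the usual one for approximating a concave function by tangents (see ROTE 1992).

Throughout, a matching is identified with its characteristic vector, and $\mathcal P$ is the convex hull of the matchings.

## 2. - SYSTEMS OF CUTS AND UPPER BOUNDS

### 2.1. - Definitions

For an integer $0\le p\le\nu$, let $g(p)$ be the maximum weight of a matching of cardinality $p$. Extend $g$ linearly between consecutive integers, and put $\lambda_p=g(p+1)-g(p)$. Let $p^*$ be the smallest cardinality of a maximum weight matching.

The function $g$ is concave. Indeed, the symmetric difference of optimum matchings of cardinalities $p-1$ and $p+1$ contains a path with one more edge of the second. Exchanging edges along it gives two matchings of cardinality $p$ with the same total weight. Consequently $g(p)=\max\{w\cdot x: x\in\mathcal P,\ \mathbf 1\cdot x=p\}$ for all real $p\in[0,\nu]$.

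A *system of cuts* $\mathcal F$ is a finite list of linear inequalities. Each is of one of two kinds:

- a *global* cut is satisfied by all matchings;
- a cut *local to an integer $p\le\nu$* is satisfied by all matchings of cardinality $p$, and is used only at that cardinality.

Let $g_{\mathcal F}(p)$ be the value of $(CMP[p])$ after adding the global cuts and the cuts local to $p$. Always $g_{\mathcal F}(p)\ge g(p)$. We call $\mathcal F$

- *complete* if $g_{\mathcal F}(p)=g(p)$ for $p=0,\frac12,1,\dots,\nu$;
- *weakly complete* if this holds for $p=0,1,\dots,\nu$;
- *$\varepsilon$-complete* if $g_{\mathcal F}(p)\le(1+\varepsilon)g(p)$ for $p=0,1,\dots,p^*$.

We call $\mathcal F$ a *GOMORY system* if each cut has the form $a\cdot x\le\lfloor\beta\rfloor$, where $a$ is an integer vector and $a\cdot x\le\beta$ holds on the current polyhedron. For a global cut, this polyhedron is defined by $Ax\le\mathbf 1$, $x\ge0$ and the earlier global cuts. For a cut local to $p$, one also imposes $\mathbf 1\cdot x=p$ and the earlier cuts local to $p$.

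There is no restriction on rank or on coefficients, and every cut of the derivation is counted. GOMORY's fractional cuts are of this form, and any list of EDMONDS cuts is a GOMORY system.

Some restriction on the cuts is necessary, since the $\nu$ inequalities

$$(w-\lambda_p\mathbf 1)\cdot x\le g(p)-\lambda_p\,p\qquad(0\le p<\nu)\tag{1}$$

trivially form a complete system.

### 2.2. - The cuts needed for one step

We use the following result (EDMONDS 1965; CUNNINGHAM and MARSH 1978; see SCHRIJVER 2003, chapter 25). For any real weights, the maximum over $Ax\le\mathbf 1$, $x\ge0$ and all EDMONDS cuts is attained by a matching. Moreover, there is an optimal dual solution in which the odd sets with positive multiplier form a *laminar* family: any two are disjoint or nested.

**Lemma 1 :** *For each integer $0\le p<\nu$, inequality (1) is implied by $Ax\le\mathbf 1$, $x\ge0$ and a set $\mathcal F_p$ of at most $p$ EDMONDS cuts.*

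**Proof :** By concavity, an optimum matching $K$ of cardinality $p$ maximizes $(w-\lambda_p\mathbf 1)\cdot x$ over all matchings. Let $\mathcal F_p$ be the laminar family of an optimal dual solution for these weights. Its cuts imply (1), and they are tight at $K$.

Let $S$ be a member, and let $S_1,\dots,S_r$ be the maximal members properly contained in it. Then $\sum(|S_i|-1)<|S|-1$, whether $r=0$, $r=1$ or $r\ge2$. Hence some edge of $K$ lies in $S$ and in no smaller member. Distinct members give distinct edges, so there are at most $p$ members. □

### 2.3. - Upper bounds

**Theorem 1 :** *Every graph with positive weights has*

*(a) a complete system of at most $\nu(\nu-1)/2$ EDMONDS cuts;*

*(b) a weakly complete system of at most $\lfloor\nu^2/4\rfloor$ EDMONDS cuts;*

*(c) for each $\varepsilon>0$, an $\varepsilon$-complete system of at most $8\nu\lceil\varepsilon^{-1/2}\rceil$ EDMONDS cuts.*

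**Proof :** The set $\mathcal F_p$ gives the correct value on all of $[p,p+1]$. For (a), take $p=0,1,\dots,\nu-1$. For (b), take $p=\nu-1,\nu-3,\dots$

For (c), put $q=\lceil\varepsilon^{-1/2}\rceil$. No cut is needed on $[0,1]$. For each power of two $P<p^*$, consider the integers $p$ with $P\le p<\min(2P,p^*)$. They satisfy $0<\lambda_p\le g(P)/P$. Classify them by the pair

$$\Big(\big\lfloor q(p-P)/P\big\rfloor,\ \big\lfloor qP\lambda_p/g(P)\big\rfloor\Big).$$

The first entry is nondecreasing in $p$ and takes at most $q$ values. The second is nonincreasing and takes at most $q+1$ values. So there are at most $2q$ classes.

For the smallest member $p_0$ of each class, take the cuts $\mathcal F_{p_0}$. If $p$ belongs to this class and $s\in[p,p+1]$, then (1) gives

$$g_{\mathcal F}(s)-g(s)\le(p-p_0)(\lambda_{p_0}-\lambda_p)\le \frac{g(P)}{q^2}\le\varepsilon\, g(s).$$

The number of cuts is at most $\sum_P 2q\cdot2P\le8q\nu$. □

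## 3. - A FAMILY OF PLANAR GRAPHS

### 3.1. - The graph and its weights

Let $n\ge2$. Place segments $\sigma_1,\dots,\sigma_n$ of positive lengths $t_1,\dots,t_n$ end to end on a line, adding them alternately on the right and on the left:

$$\cdots\quad\sigma_5\quad\sigma_3\quad\sigma_1\quad\sigma_2\quad\sigma_4\quad\sigma_6\quad\cdots$$

Segment $\sigma_j$ carries two vertices, $l_j$ at its left end and $r_j$ at its right end. They form *pair $j$*. Thus two distinct vertices lie at each point where segments meet.

The graph $G_n$ has the *rungs* $e_j=(l_j,r_j)$. In addition, the pairs of any two consecutive segments are joined by all four possible *cross edges*, which form a *junction*.

So $G_n$ is a chain of complete graphs on four vertices, glued along rungs. It is planar, its degrees are at most 5, and $N=2n$, $M=5n-4$, $\nu=n$.

Let $X_k$ be the union of pairs $1,\dots,k$. These pairs are consecutive on the line. For $k\ge2$, pairs $k-1$ and $k$ are the *extreme* pairs of $X_k$, and pairs $1,\dots,k-2$ are its *inner* pairs.

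Put $T=\sum t_j$, and $b_i=(n-j+1)T$ for both vertices $i$ of pair $j$. With $\delta$ the distance on the line, define

$$w_{(i,i')}=b_i+b_{i'}-\delta(i,i').$$

These weights are positive. When all $t_j=1$, they are integers at most $2n^2$.

### 3.2. - Optimal solutions

Let $K_k=\{e_1,\dots,e_k\}$. Colour the junctions alternately with colours 1 and 2 along the line. For a colour $\gamma$, define $y^{k,\gamma}$ to be

- $\frac12$ on the cross edges of each junction of colour $\gamma$ inside $X_k$;
- $1$ on the rung of each pair of $X_k$ that meets no such junction;
- $0$ elsewhere.

This vector is the mean of two perfect matchings of $X_k$. For $0\le k\le n$, put

$$x^k=\tfrac13\,\big(K_k+y^{k,1}+y^{k,2}\big).$$

Inside $X_k$, the point $x^k$ equals $\frac16$ on cross edges and is at least $\frac13$ on rungs. It vanishes on all other edges.

**Property 1 :** *$w\cdot x^k=w\cdot K_k=g(k)$ for $0\le k\le n$. In particular $g$ is strictly increasing and $p^*=n$.*

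**Proof :** Write $b(X_k)=\sum_{i\in X_k}b_i$, so that $w\cdot K_k=b(X_k)-\sum_{j\le k}t_j$.

A matching of cardinality $k$ that does not saturate exactly $X_k$ has weight at most $b(X_k)-T\le w\cdot K_k$. In a perfect matching of $X_k$, each $\sigma_j$ with $j\le k$ is spanned by an edge, because an odd number of vertices of $X_k$ lie on each side of its midpoint. Its weight is therefore also at most $w\cdot K_k$.

Finally, two disjoint cross edges between pairs $i$ and $j$ have total length $t_i+t_j$. Hence $w\cdot y^{k,\gamma}=w\cdot K_k$. □

### 3.3. - Improving directions

For $2\le m\le n$ and $j\le m$, define a vector $\Delta_j^m$ as follows. For each pair $i\le m$ consecutive to pair $j$, put $+1$ on the two edges joining pair $i$ to the nearer vertex of pair $j$. Put $-1$ on the two edges joining pair $i$ to the farther vertex. All other entries are zero.

For an inner pair ($j\le m-2$) this vector does not depend on $m$, and we also write it $\Delta_j$.

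**Property 2 :**

*(i) $\Delta^m_j$ has at most 8 nonzero entries, all on cross edges inside $X_m$, and $\mathbf 1\cdot\Delta_j^m=0$.*

*(ii) $A\Delta_j^m=0$ if pair $j$ is inner. If it is extreme, $A\Delta_j^m$ vanishes outside pair $j$.*

*(iii) $w\cdot\Delta_j^m$ equals $4t_j$ if pair $j$ is inner, and $2t_j$ if it is extreme.*

*(iv) Exchanging $l_j$ and $r_j$ changes $\Delta_j^m$ into $-\Delta_j^m$.*

**Proof :** Each vertex of a neighbouring pair meets one edge marked $+1$ and one marked $-1$, and the first is heavier by $t_j$. If pair $j$ is inner, each of its vertices is the nearer one on one side and the farther one on the other. All four statements follow. □

### 3.4. - Mixing two cardinalities

The next lemma underlies all our lower bounds. Its source is a change of parity. By saturating one extra vertex at each end of $X_k$, a matching can move freely in the directions $\Delta_j$.

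**Lemma 2 :** *Let $0\le k\le m-2$ and $m\le n$. If $|\theta_j|\le\frac1{24}$ for $j=1,\dots,m$, then*

$$\tfrac12\,(x^k+x^m)+\sum_{j=1}^m\theta_j\Delta_j^m\ \in\ \mathcal P .$$

**Proof :** Let $s$ equal $\frac14$ on the cross edges inside $X_m$ and $0$ elsewhere. We first show that

$$s+\sum_j\eta_j\Delta_j^m\in\mathcal P\qquad\text{whenever all }|\eta_j|\le\tfrac18 .\tag{2}$$

In each pair of $X_m$, let one vertex *look left* and the other *look right*. At each junction inside $X_m$, take the edge joining the two vertices that look towards each other. These edges form a matching.

Now make the choices independently at random, with $l_j$ looking left with probability $\frac12+2\eta_j$, where $|\eta_j|\le\frac14$. Suppose that $\eta_j=0$ for every second pair along the line. Then at most one pair at each junction is biased, and the expected matching is $s+\sum\eta_j\Delta^m_j$. Any point in (2) is the mean of two points of this form, which proves (2).

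An inner pair of $X_m$ meets junctions of both colours inside $X_m$, while an extreme pair meets only one. Therefore $y^{m,1}+y^{m,2}=2s+e_{m-1}+e_m$, and

$$\tfrac12(x^k+x^m)=\tfrac13\,s+\tfrac16\Big[(K_k+e_{m-1}+e_m)+y^{k,1}+y^{k,2}+K_m\Big].$$

Since $k\le m-2$, the vector $K_k+e_{m-1}+e_m$ is a matching. All four terms in the bracket thus belong to $\mathcal P$. Apply (2) with $\eta_j=3\theta_j$. □

**Property 3 :** *If a global cut $a\cdot x\le\alpha$ is tight at $x^k$ and $x^m$, with $k\le m-2$, then $a\cdot\Delta_j^m=0$ for all $j\le m$.*

**Proof :** The cut is tight at $\frac12(x^k+x^m)$. By Lemma 2, it remains satisfied after a small move in either of the directions $\pm\Delta_j^m$. □

## 4. - THE EXACT NUMBER OF CUTS

### 4.1. - The coefficients of a GOMORY system

The following reduction is classical (see COOK, COULLARD and TURÁN 1987). We include the proof because of the local cuts.

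**Lemma 3 :** *For every GOMORY system $\mathcal F$ with $L$ cuts, there is a GOMORY system $\mathcal F'$ with $L$ cuts and $g_{\mathcal F'}\le g_{\mathcal F}$, whose left-hand coefficients are at most $M^L$ in absolute value.*

**Proof :** We replace the cuts in order. Suppose that the first $i-1$ have been replaced by cuts with coefficients at most $M^{i-1}$, without enlarging any of the current polyhedra.

Let the $i$-th cut be $a\cdot x\le\lfloor\beta\rfloor$. Then $a\cdot x\le\beta$ holds on the corresponding new polyhedron. Write this polyhedron as $Bx\le c$, with $B$ and $c$ integral. It is nonempty and bounded. By duality, $a=yB$ and $y\cdot c\le\beta$ for some $y\ge0$ with at most $M$ nonzero entries.

Put $y'=y-\lfloor y\rfloor$. The vector $a'=y'B=a-\lfloor y\rfloor B$ is integral, with entries at most $M^i$ in absolute value. Replace the cut by $a'\cdot x\le\lfloor y'\cdot c\rfloor$, keeping it global or local as before. Adding $\lfloor y\rfloor Bx\le\lfloor y\rfloor\cdot c$ gives $a\cdot x\le\lfloor y\cdot c\rfloor\le\lfloor\beta\rfloor$. Hence no polyhedron is enlarged. □

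### 4.2. - The lower bound

**Theorem 2 :** *Let $n\ge2$. On $G_n$, every complete system has at least $n(n-1)/2$ cuts, and every weakly complete system has at least $\lfloor(n-1)^2/4\rfloor$ cuts, in each of the following cases:*

*(a) the cuts are EDMONDS cuts, and all $t_j=1$;*

*(b) the cuts are arbitrary inequalities with rational left-hand sides, and the $t_j$ are real numbers linearly independent over $\mathbb Q$;*

*(c) the cuts form a GOMORY system, and $t_j=(R+1)^{j-1}$, where $R=4(8nM^{n^2})^n$.*

*In case (c) the weights are integers with $O(n^4\log n)$ digits.*

**Proof :** In case (c) we may assume that there are at most $n^2$ cuts. By Lemma 3, we may then assume that their coefficients are at most $H=M^{n^2}$ in absolute value.

*Stages.* For a complete system, consider the stages $m=2,\dots,n$, and put

$$z^m=\tfrac12(x^{m-1}+x^m),\qquad J_m=\{1,\dots,m-2\}\cup\{m\}.$$

For a weakly complete system, consider the stages $m=n,n-2,\dots$ with $m\ge3$, and put

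$$z^m=x^m,\qquad J_m=\{1,\dots,m-2\}.$$

By Property 1, $z^m$ is optimal for the augmented problem of cardinality $m-\frac12$, respectively $m$.

For a vector $a$, let $Z_m(a)=(a\cdot\Delta_j^m)_{j\in J_m}$. Call a cut $a\cdot x\le\alpha$ *active at stage $m$* if it occurs in this augmented problem, is tight at $z^m$, and has $Z_m(a)\ne0$.

*No cut is active at two stages.* A local cut occurs in at most one of the problems. Suppose that a global cut is tight at $z^{m'}$ and $z^m$, with $m'<m$. It is then tight at $x^m$ and at some $x^k$ with $k\le m-2$: take $k=m'-1$ for a complete system, and $k=m'$ for a weakly complete one. Property 3 gives $Z_m(a)=0$.

The sums $\sum_m|J_m|$ equal $n(n-1)/2$ and $\lfloor(n-1)^2/4\rfloor$ respectively. It therefore suffices to show that at least $|J_m|$ cuts are active at stage $m$.

*Duality.* By complementary slackness, $w$ is a linear combination of $\mathbf 1$ and of the left-hand sides of the constraints tight at $z^m$.

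The tight nonnegativity constraints belong to edges not inside $X_m$. The tight vertex constraints belong to $X_{m-1}$ for a complete system, and to $X_m$ for a weakly complete one. By Property 2 (i) and (ii), the map $Z_m$ sends all of these, and also $\mathbf 1$, to zero. Hence

$$Z_m(w)\in\operatorname{span}\{Z_m(a):\ a\text{ is the left-hand side of a cut active at stage }m\}.\tag{3}$$

By Property 2 (iii), coordinate $j$ of $Z_m(w)$ is $2t_j$ or $4t_j$.

*Case (a).* If the cut of $S$ is tight at $z^m$, it is tight at $x^m$, and hence at $K_m$. So exactly one vertex of $S$ is not matched within $S$ by $K_m$. It follows that at most one pair $j\le m$ has exactly one vertex in $S$.

For every other $j\le m$, exchanging $l_j$ and $r_j$ preserves $F_S$. Property 2 (iv) then gives $F_S\cdot\Delta_j^m=0$. Thus $Z_m(F_S)$ has at most one nonzero coordinate. As all coordinates of $Z_m(w)$ are nonzero, (3) requires $|J_m|$ active cuts.

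*Case (b).* If fewer than $|J_m|$ cuts are active, some nonzero rational vector $h$ is orthogonal to all their vectors $Z_m(a)$. By (3), $h\cdot Z_m(w)=0$. This is a nontrivial rational relation among the $t_j$, a contradiction.

*Case (c).* The vectors $Z_m(a)$ are integral, with entries at most $8H$ in absolute value. By Cramer's rule, the vector $h$ of case (b) can be taken integral with $|h_j|\le(8nH)^n$. We obtain a nontrivial relation $\sum h'_jt_j=0$ with integers $|h'_j|\le R$. This is impossible, because $R\sum_{i<j}t_i=t_j-1$ for every $j$.

Finally, $\log R=O(n^3\log n)$ and the weights are at most $2nT$, which gives the bound on their length. □

Theorems 1 and 2 show that the worst-case size of a smallest complete system is exactly $\nu(\nu-1)/2$, both for EDMONDS cuts and for GOMORY systems.

**Remark.** This remark relies on the properties of Algorithm 2 stated in MINOUX (1982), and is not used elsewhere.

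By Lemma 1 of that paper, no set shrunk during the step from cardinality $p$ to $p+1$ is expanded during the same step. These sets form a laminar family whose cuts are tight at a matching of cardinality $p$. The count in our Lemma 1 shows that there are at most $p$ of them. The algorithm thus generates at most $\nu(\nu-1)/2$ cuts before reaching cardinality $\nu$.

Its dual solution at the end of the step certifies cardinality $p+\frac12$, so on $G_n$ its cuts form a complete system. In this sense its worst-case number of cuts is exactly optimal.

## 5. - SMALL WEIGHTS AND APPROXIMATE OPTIMA

Theorem 2 (c) uses large weights and says nothing about approximation. A different argument removes both limitations, at the cost of a constant factor.

### 5.1. - The effect of one GOMORY cut

**Lemma 4 :** *Let $n\ge3$, and let $G$ consist of $\kappa$ disjoint copies of $G_n$ with all $t_j=1$. Every GOMORY system $\mathcal F$ with $L$ cuts on $G$ satisfies*

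$$\sum_{k=3}^n\big(g_{\mathcal F}(\kappa k)-g(\kappa k)\big)\ \ge\ \frac{\kappa(n-1)(n-2)}{12}-8L .$$

**Proof :** Let $\xi^k$ equal $x^k$ on every copy. It is a convex combination of matchings of cardinality $\kappa k$. By Property 1 and concavity on each copy, $w\cdot\xi^k=g(\kappa k)$.

Let $I_k$ index the $\kappa(k-2)$ inner pairs of all the copies of $X_k$. For $I\subset I_k$, define the box

$$Q_k(I)=\Big\{\xi^k+\sum_{j\in I}\theta_j\Delta_j:\ 0\le\theta_j\le\tfrac1{24}\Big\},\qquad Q_k=Q_k(I_k).$$

Every point of $Q_k$ is feasible for $(CMP[\kappa k])$. Indeed, the vertex sums and the cardinality are unchanged, and each cross edge that is modified keeps a value at least $\frac16-\frac2{24}$.

Let $m\ge k+2$. By Lemma 2, applied to each copy, the midpoint of a point of $Q_k$ and a point of $Q_m$ lies in $\mathcal P$. No global cut can be violated at both points. A global cut is therefore violated on at most two of the boxes $Q_3,\dots,Q_n$.

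Let $L_k$ be the number of cuts that occur at cardinality $\kappa k$ and are violated somewhere on $Q_k$. Then $\sum_k L_k\le2L$.

Fix $k$, and examine in order the cuts that occur at cardinality $\kappa k$. Starting from $I=I_k$, we maintain a set $I$ such that $Q_k(I)$ satisfies all cuts examined so far.

If the next cut $a\cdot x\le\lfloor\beta\rfloor$ holds on $Q_k$, leave $I$ unchanged. Otherwise, put $I^+=\{j\in I:a\cdot\Delta_j>0\}$. The box $Q_k(I)$ lies in the polyhedron from which the cut is derived, so

$$\max_{x\in Q_k(I)}a\cdot x=a\cdot\xi^k+\tfrac1{24}\sum_{j\in I^+}a\cdot\Delta_j\ \le\ \beta .$$

Each term $a\cdot\Delta_j$ in this sum is an integer, hence at least 1. There are two cases.

- If $|I^+|\le24$, delete $I^+$ from $I$. The maximum becomes $a\cdot\xi^k$. This is at most $\lfloor\beta\rfloor$, since matchings of cardinality $\kappa k$ satisfy the cut.
- If $|I^+|>24$, delete any 24 members of $I^+$. The maximum falls to at most $\beta-1<\lfloor\beta\rfloor$.

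At the end, $|I|\ge\kappa(k-2)-24L_k$. By Property 2 (iii), the point of $Q_k(I)$ with all $\theta_j=\frac1{24}$ has weight $g(\kappa k)+|I|/6$. Thus

$$g_{\mathcal F}(\kappa k)-g(\kappa k)\ge\frac{\kappa(k-2)}6-4L_k .$$

Summing over $k$ gives the result. □

### 5.2. - The trade-off between cuts and accuracy

**Theorem 3 :**

*(a) On $G_n$ with all $t_j=1$, every weakly complete GOMORY system has at least $(n-1)(n-2)/96$ cuts.*

*(b) Let $\nu\ge6$ and $0<\varepsilon\le1/1728$. There is a planar graph with degrees at most 5, matching number at most $\nu$, and positive integer weights at most $2\nu^2$, on which every $\varepsilon$-complete GOMORY system has at least*

$$\frac{\nu}{768}\,\min\Big(\nu,\ \big\lfloor(48\varepsilon)^{-1/2}\big\rfloor\Big)$$

*cuts.*

**Proof :** Part (a) is trivial for $n=2$, and is Lemma 4 with $\kappa=1$ for $n\ge3$.

For (b), take $\kappa=\lfloor\nu/n\rfloor$ copies of $G_n$ with all $t_j=1$, where $n=\min(\nu,\lfloor(48\varepsilon)^{-1/2}\rfloor)$. Then

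$$n\ge6,\qquad \kappa n\ge\nu/2,\qquad \varepsilon n^2\le1/48,\qquad p^*=\kappa n .$$

By Property 1, $g(\kappa k)\le\kappa n^2(n+1)$ for every $k\le n$. For an $\varepsilon$-complete system, the sum in Lemma 4 is therefore at most $(n-2)\,\varepsilon\kappa n^2(n+1)\le\varepsilon\kappa n^4$. Since $(n-1)(n-2)\ge n^2/2$,

$$8L\ \ge\ \kappa n^2\Big(\frac1{24}-\varepsilon n^2\Big)\ \ge\ \frac{\kappa n^2}{48}\ \ge\ \frac{\nu n}{96}.\qquad □$$

Together with Theorem 1 (a) and (c), this answers Question 3. For $\nu\ge6$ and $0<\varepsilon\le1/1728$, the worst-case size of a smallest $\varepsilon$-complete system, over graphs of matching number at most $\nu$, is

$$\Theta\big(\nu\,\min(\nu,\varepsilon^{-1/2})\big),$$

both for EDMONDS cuts and for GOMORY systems.

Lemma 4 uses the rounding of the right-hand side in an essential way. It does not settle the corresponding question for general split cuts.

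## 6. - AN EXAMPLE

Take $n=3$ and $t_1=t_2=t_3=1$. The vertices $l_3,r_3,l_1,r_1,l_2,r_2$ lie at positions $0,1,1,2,2,3$, and the weights are:

| edge | $e_1$ | $e_2$ | $e_3$ | $r_1l_2$ | $l_1l_2$ | $r_1r_2$ | $l_1r_2$ | $r_3l_1$ | $r_3r_1$ | $l_3l_1$ | $l_3r_1$ |
|---|---|---|---|---|---|---|---|---|---|---|---|
| weight | 17 | 11 | 5 | 15 | 14 | 14 | 13 | 12 | 11 | 11 | 10 |

Thus $g(1)=17$, $g(2)=28$ and $g(3)=33$.

At cardinality $\frac32$, the value $\frac12$ on the triangle $S_1=\{l_1,r_1,l_2\}$ gives weight $23>g(\frac32)=22.5$. The cut of $S_1$ is enough for this step. Inequality (1), with $\lambda_1=11$, follows from multipliers $2$ and $3$ on the vertices $l_1$ and $r_1$, and $1$ on $S_1$.

At cardinality $\frac52$, the value $\frac12$ on the cycle $(r_3,l_1,l_2,r_2,r_1)$ gives weight $31>g(\frac52)=30.5$. Add the cut of its vertex set $S_2$.

Neither $S_1$ nor $S_2$ separates $l_1$ from $r_1$. Hence $\frac12(x^2+x^3)+\frac1{12}\Delta_1$ is still feasible, with weight $30.5+\frac13$. A further cut is needed, for instance that of $S_3=\{r_1,l_2,r_2\}$.

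Inequality (1), with $\lambda_2=5$, now follows from multipliers $6,5,2,1$ on $l_1,r_1,l_2,r_2$, together with $1$ on $S_2$ and $2$ on $S_3$. The three cuts form a complete system. By Theorem 2 (a), no two EDMONDS cuts do.

## REFERENCES

CHANDRASEKARAN K., VÉGH L.A., VEMPALA S.S. (2016) "The cutting plane method is polynomial for perfect matchings". *Mathematics of Operations Research* 41, pp. 23-48.

CHVÁTAL V. (1973) "Edmonds polytopes and a hierarchy of combinatorial problems". *Discrete Mathematics* 4, pp. 305-337.

CHVÁTAL V., COOK W., HARTMANN M. (1989) "On cutting-plane proofs in combinatorial optimization". *Linear Algebra and its Applications* 114/115, pp. 455-499.

COOK W., COULLARD C.R., TURÁN G. (1987) "On the complexity of cutting-plane proofs". *Discrete Applied Mathematics* 18, pp. 25-38.

CUNNINGHAM W.H., MARSH A.B. (1978) "A primal algorithm for optimum matching". *Mathematical Programming Study* 8, pp. 50-72.

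EDMONDS J. (1965) "Maximum matching and a polyhedron with 0,1-vertices". *Journal of Research of the National Bureau of Standards* 69B, pp. 125-130.

KAIBEL V., WALTER M. (2017) "A note on matchings constructed during Edmonds' weighted perfect matching algorithm". arXiv:1703.09505.

KAIBEL V., WELTGE S. (2015) "Lower bounds on the sizes of integer programs without additional variables". *Mathematical Programming* 154, pp. 407-425.

MINOUX M. (1982) "A new polynomial cutting-plane algorithm for maximum weight matchings in general graphs". Publication 302, Centre de recherche sur les transports, Université de Montréal.

ROTE G. (1992) "The convergence rate of the sandwich algorithm for approximating convex functions". *Computing* 48, pp. 337-361.

ROTHVOSS T. (2017) "The matching polytope has exponential extension complexity". *Journal of the ACM* 64, article 41.

ROTHVOSS T., SANITÀ L. (2017) "0/1 polytopes with quadratic Chvátal rank". *Operations Research* 65, pp. 212-220.

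SCHRIJVER A. (2003) *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, Berlin.
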